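# A Direct Proof of Convergence for the Discretization Procedure in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Gao, Wu and Cybenko (1999) studied off-line Q-Learning on a finite grid for discounted control problems with continuous states and decisions. They assume compactness, Lipschitz continuity, bounded rewards and the usual conditions on learning rates. Their theorem says that the learned values approach the optimal ones almost surely, as the number of steps grows and then the grid is refined. This paper gives a short proof, with an error bound that is uniform over states and decisions. The iterates are compared directly with the continuous optimum, so that one inequality controls both the learning error and the discretization error. Neither the optimal solution of the discretized problem nor Watkins' convergence theorem is used.

**Keywords:** Q-Learning, discretization, dynamic programming, convergence analysis, Markov decision problems.

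## 1. INTRODUCTION

Q-Learning keeps a finite table, so a problem with continuous states and decisions has to be put on a grid. The main theorem of Jiang *et al.* (1999, Theorem 5) justifies this step. Its proof passes through the optimal solution of an intermediate finite problem, and so does the later theory of quantized Q-Learning (Kara *et al.*, 2023; Kara and Yüksel, 2023). Two results are then needed. One says that the finite optimum is near the continuous optimum (Bertsekas, 1975; Whitt, 1978). The other says that Q-Learning finds the finite optimum (Watkins and Dayan, 1992; Tsitsiklis, 1994; see also Regehr and Ayoub, 2021; Belomestny *et al.*, 2026).

Here the intermediate problem is removed. Let $\Delta$ be the upper limit of the error on the grid, measured against the continuous optimum, and let $\omega(h)$ be the oscillation of that optimum at the scale of the grid. The update rule gives $\Delta\le\gamma(\Delta+\omega(h))$, where $\gamma<1$ is the discount factor, and the theorem follows. The only results quoted in the proof are Banach's fixed point theorem and the martingale convergence theorem.

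The devices used have earlier sources. Centering the noise at the optimal value function appears in Szepesvári and Littman (1999), Wainwright (2019) and Kara and Yüksel (2023). Adding the tail of the noise series to the iterate is the perturbed state method of stochastic approximation (Kushner and Yin, 2003). Error bounds of the form "oscillation divided by $1-\gamma$" go back at least to Whitt (1978). The continuity estimate is the standard one, as in Bertsekas (1975) and Jiang *et al.* (1999). The contribution is to combine these into a single short argument.

## 2. MARKOV DECISION PROBLEMS AND Q-LEARNING

Let $S$ be the state set, $U(x)$ the nonempty set of decisions allowed at $x$, and $U=\bigcup_xU(x)$. Both $S$ and $U$ are metric spaces, with distances written $\|x-x'\|$ and $\|u-u'\|$. Put
$$Z(x)=\{x\}\times U(x),\qquad Z=\bigcup_{x\in S}Z(x),$$
and give $Z$ the distance $\|z-z'\|=\|x-x'\|+\|u-u'\|$.

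At $z=(x,u)$ a noise $w\in W$ is drawn, with density $p(w|z)$ relative to a fixed measure $\mu$. The reward is $g(z,w)$ and the next state is $f(z,w)\in S$. The functions $f,g,p$ are measurable, and $0\le\gamma<1$. The dynamic programming operator is
$$(Tq)(z)=\int_W\big[g(z,w)+\gamma v_q(f(z,w))\big]\,p(w|z)\,\mu(dw),\qquad v_q(x)=\sup_{Z(x)}q. \tag{1}$$
The optimal solution is the limit of the $N$-stage solutions:
$$Q^*=\lim_{N\to\infty}T^N0,\qquad V^*=v_{Q^*}. \tag{2}$$

Off-line Q-Learning keeps a table on a finite set $C\subset Z$. It starts from $Q_0=0$ and sets, for $c\in C$ and $k\ge1$,
$$Q_k(c)=(1-\alpha_k(c))\,Q_{k-1}(c)+\alpha_k(c)\big[r_k(c)+\gamma V_{k-1}(y_k(c))\big]. \tag{3}$$
Here $r_k(c)=g(c,w_k(c))$ and $y_k(c)=f(c,w_k(c))$ come from a simulated noise $w_k(c)$. The set $C$ and the functions $V_k$ are specified in Section 3.

Let $\mathcal F_{k-1}$ be the history just before the noises of step $k$ are drawn. The rates $\alpha_k(c)\in[0,1]$ are $\mathcal F_{k-1}$-measurable, and $w_k(c)$ has conditional density $p(\cdot|c)$ given $\mathcal F_{k-1}$. A pair that is not tried at step $k$ has $\alpha_k(c)=0$, and its sample is ignored. Thus one pair or several may be updated at a time. The usual conditions are:

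**A.1:** Almost surely, $\sum_k\alpha_k(c)=\infty$ and $\sum_k\alpha_k(c)^2<\infty$ for every $c\in C$.

**A.2:** $|g|\le R$ for a constant $R$.

The martingale convergence theorem is used in the following form (Williams, 1991, Section 12.13).

**Theorem 1:** Let $D_k$ be bounded and $\mathcal F_k$-measurable, with $E[D_k|\mathcal F_{k-1}]=0$. If $\sum_kE[D_k^2|\mathcal F_{k-1}]<\infty$ almost surely, then $\sum_kD_k$ converges almost surely.

## 3. DISCRETIZATION PROCEDURE

Split $S$ into disjoint Borel sets $S_1,\dots,S_n$ and choose points $x^i\in S_i$. Choose a finite set $H\subset U$ such that each $H_i=U(x^i)\cap H$ is nonempty. The grid is
$$C=\bigcup_iC_i,\qquad C_i=\{x^i\}\times H_i.$$
For $x\in S_i$ and $u\in U(x)$, let $\hat u$ be a point of $H_i$ nearest to $u$, and define
$$Q_k(x,u)=Q_k(x^i,\hat u),\qquad V_k(x)=\max_{C_i}Q_k. \tag{4}$$
The grid sizes are
$$d_x=\max_i\sup_{x\in S_i}\|x-x^i\|,\qquad d_u=\max_i\sup_{x\in S_i}\ \sup_{u\in U(x)}\|u-\hat u\|.$$

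The assumptions of Jiang *et al.* (1999) are as follows, where $F,L,M,K$ are constants.

**B.1:** The sets $S$, $U$ and $U(x)$ are compact. Whenever $x,x'\in S$ and $u\in U(x)$, some $u'\in U(x')$ has $\|u-u'\|\le F\|x-x'\|$.

**B.2:** For all $z,z'\in Z$ and $w\in W$,
$$\|f(z,w)-f(z',w)\|\le L\|z-z'\|,\qquad |g(z,w)-g(z',w)|\le M\|z-z'\|.$$

**B.3:** For all $z,z'\in Z$,
$$\int_W|p(w|z)-p(w|z')|\,\mu(dw)\le K\|z-z'\|.$$

## 4. CONVERGENCE ANALYSIS

For a bounded function $q$ on $Z$, write
$$\|q\|_\infty=\sup_Z|q|,\qquad \omega_q(\delta)=\sup_{\|z-z'\|\le\delta}|q(z)-q(z')|.$$
Call two nonempty sets $A,A'\subset Z$ *$\delta$-close* if each point of either set is within $\delta$ of a point of the other. For such sets,
$$\Big|\sup_Aq-\sup_{A'}q\Big|\le\omega_q(\delta). \tag{5}$$

**Theorem 2:** Under A.2 and B.1–B.3, the limit $Q^*$ in (2) exists, is bounded and uniformly continuous, and satisfies $TQ^*=Q^*$.

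*Proof:* Let $q$ be bounded and uniformly continuous. By B.1, the sets $Z(x)$ and $Z(x')$ are $(1+F)\|x-x'\|$-close, so (5) gives
$$|v_q(x)-v_q(x')|\le\omega_q\big((1+F)\|x-x'\|\big).$$
In (1), change $z$ to $z'$ first in the bracket, using B.2, and then in the density, using B.3. This gives
$$\omega_{Tq}(\delta)\le M\delta+\gamma\,\omega_q\big((1+F)L\delta\big)+(R+\|q\|_\infty)K\delta,$$
which tends to zero with $\delta$. Hence $T$ maps the Banach space of bounded uniformly continuous functions on $Z$ into itself. By (1), $\|Tq-Tq'\|_\infty\le\gamma\|q-q'\|_\infty$, so Banach's theorem applies. Q.E.D.

Write $\omega=\omega_{Q^*}$ and $h=(1+F)d_x+d_u$. The main theorem can now be proved.

**Theorem 3:** Under A.1–A.2 and B.1–B.3, the iterates (3)–(4) satisfy
$$\limsup_{k\to\infty}\|Q_k-Q^*\|_\infty\le\frac{\omega(h)}{1-\gamma}\qquad\text{almost surely}, \tag{6}$$
and the right side tends to zero as $d_x+d_u\to0$. In particular, for every $\varepsilon>0$ there is a $\delta>0$ such that, on every grid with $d_x+d_u<\delta$,
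$$P\big\{\|Q_k-Q^*\|_\infty<\varepsilon\ \text{ for all sufficiently large }k\big\}=1. \tag{7}$$

*Proof:* Put
$$\Delta_k=\max_C|Q_k-Q^*|,\qquad \Delta=\limsup_k\Delta_k.$$
Induction in (3) gives $|Q_k|\le R/(1-\gamma)$, so $\Delta$ is finite.

Let $x\in S_i$. Each $(x,u)\in Z(x)$ is within $d_x+d_u$ of $(x^i,\hat u)$. By B.1, each point of $C_i$ is within $(1+F)d_x$ of a point of $Z(x)$. Thus $Z(x)$ and $C_i$ are $h$-close, and (4) and (5) give
$$\|Q_k-Q^*\|_\infty\le\Delta_k+\omega(h),\qquad \sup_S|V_k-V^*|\le\Delta_k+\omega(h). \tag{8}$$

Fix $c\in C$ and drop it from $\alpha_k,r_k,y_k$. By (3), the error $e_k=Q_k(c)-Q^*(c)$ satisfies
$$e_k=(1-\alpha_k)e_{k-1}+\alpha_k(\xi_k+b_k),$$
where
$$\xi_k=r_k+\gamma V^*(y_k)-Q^*(c),\qquad b_k=\gamma\big[V_{k-1}(y_k)-V^*(y_k)\big].$$
The $\xi_k$ are uniformly bounded, and $E[\xi_k|\mathcal F_{k-1}]=(TQ^*)(c)-Q^*(c)=0$. By A.1 and Theorem 1, the series $\sum_k\alpha_k\xi_k$ converges almost surely. From now on, fix a sample path on which this convergence and A.1 hold for all of the finitely many $c$.

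The tails $t_k=\sum_{j>k}\alpha_j\xi_j$ tend to zero. Since $t_{k-1}=\alpha_k\xi_k+t_k$, adding them to the error cancels the noise:
$$e_k+t_k=(1-\alpha_k)(e_{k-1}+t_{k-1})+\alpha_k(b_k+t_{k-1}). \tag{9}$$
Take any $\lambda>\gamma(\Delta+\omega(h))$. By (8), there is a $k_0$ such that $|b_k+t_{k-1}|\le\lambda$ for all $k>k_0$. For these $k$, (9) gives
$$|e_k+t_k|-\lambda\le(1-\alpha_k)\big(|e_{k-1}+t_{k-1}|-\lambda\big).$$
By A.1, $\prod_{k>k_0}(1-\alpha_k)=0$, so iterating yields $\limsup_k|e_k|\le\lambda$. This holds for every such $\lambda$ and every $c$ in the finite set $C$. Therefore
$$\Delta\le\gamma\big(\Delta+\omega(h)\big). \tag{10}$$
Equivalently, $\Delta+\omega(h)\le\omega(h)/(1-\gamma)$, and (8) gives (6). Finally, $h\le(1+F)(d_x+d_u)$, so by Theorem 2 the bound tends to zero with $d_x+d_u$. This gives (7). Q.E.D.

## 5. DISCUSSIONS

*Comparison with earlier proofs.* After their continuity estimate, Jiang *et al.* (1999) bound the finite-horizon discretization error by induction, truncate the horizon, and invoke Watkins' theorem. A contraction estimate in the manner of Whitt (1978) shortens the first two steps but leaves Watkins' theorem to be proved. Regehr and Ayoub (2021) prove it by building an action-replay process and quoting the Robbins–Monro theorem. The closest argument to the one above is that of Kara and Yüksel (2023, Theorem 2.1). It splits the error into three auxiliary recursions and passes through a succession of shrinking bounds, and a separate theorem then relates its limit to the continuous problem. Here (9) replaces the auxiliary processes, and (10) replaces both the succession of bounds and the approximation theorem.

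Watkins' theorem is in fact a special case of Theorem 3. A finite problem with bounded rewards satisfies B.1–B.3 in the discrete metric, and it is its own grid, with $h=0$. This applies in particular to the finite problem on $C$ in which each next state is replaced by the representative of its cell. That problem has the same iterates (3), so on each fixed grid $Q_k$ converges almost surely, and the upper limit in (6) is a limit.

*Meaning of the double limit.* In (7) the grid is fixed first, and the time after which the error stays below $\varepsilon$ depends on the sample path. Jiang *et al.* also fix the grid first in their proof, but they write this time as a constant. The following example shows that the time must be allowed to be random, and that the order of the limits matters.

Take one state, $U=[0,1]$, $0<\gamma<1$, and rewards $\pm1$ with equal probabilities, so that $Q^*=0$. Update $m$ equally spaced decisions at every step, with independent samples and $\alpha_k=1/(k+1)$. Then
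$$(k+1)\,Q_k(c)=\sum_{j=1}^k\big(r_j(c)+\gamma V_{j-1}\big). \tag{11}$$
With probability $2^{-k}$, the first $k$ rewards of a given $c$ are all $+1$. In that case induction gives $V_j\ge Q_j(c)\ge1/2$ for $1\le j\le k$. So at no fixed step $k\ge1$ is the error at $c$ below $1/2$ with probability one.

Next let $m=k2^k$. Some decision has such a run with probability at least $1-e^{-k}$. By (11) and the weak law of large numbers, the value $Q_k$ at any prescribed decision then exceeds $\gamma/4$ with probability tending to one. Thus the limits cannot be taken jointly at arbitrary rates. This is the overestimation effect described by Thrun and Schwartz (1993).

*On-line learning.* Jiang *et al.* leave open the case where the samples come from the running system. There the pair $z_k\in Z$ tried at step $k$ is $\mathcal F_{k-1}$-measurable, the noise has conditional density $p(\cdot|z_k)$, and only the grid pair $c$ assigned to $z_k$ by (4) is updated. Suppose that A.1–A.2 and B.1–B.3 hold.

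The proof of Theorem 3 needs one change. When $c$ is updated, subtract $Q^*(z_k)$ instead of $Q^*(c)$ in $\xi_k$, and add $Q^*(z_k)-Q^*(c)$ to $b_k$. At the other steps put $\xi_k=b_k=0$. Then $\xi_k$ still has conditional mean zero, and the added term is at most $\omega(h)$ in absolute value. The right side of (10) therefore increases by $\omega(h)$, and
$$\limsup_{k\to\infty}\|Q_k-Q^*\|_\infty\le\frac{2\,\omega(h)}{1-\gamma}\qquad\text{almost surely}.$$
This bound needs no ergodicity, but it does not assert that the on-line iterates converge on a fixed grid. For such convergence, see Kara *et al.* (2023) under an ergodicity assumption, and Majeed and Hutter (2018) for aggregations that preserve $Q^*$ exactly.

## REFERENCES

Belomestny, D., A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin and N. Yudin (2026). Mathematical methods of reinforcement learning. arXiv:2607.06935.

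Bertsekas, D.P. (1975). Convergence of discretization procedures in dynamic programming. *IEEE Transactions on Automatic Control*, **20**, 415–419.

Jiang, G., H.-Q. Gao, C.-P. Wu and G. Cybenko (1999). Convergence analysis of a discretization procedure in Q-Learning. *Proceedings of the 14th IFAC World Congress*, Beijing, Vol. Q, 281–286.

Kara, A.D., N. Saldi and S. Yüksel (2023). Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, **24**. arXiv:2111.06781.

Kara, A.D. and S. Yüksel (2023). Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.

Kushner, H.J. and G.G. Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

Majeed, S.J. and M. Hutter (2018). On Q-learning convergence for non-Markov decision processes. *Proceedings of IJCAI 2018*.

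Regehr, M.T. and A. Ayoub (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Szepesvári, C. and M.L. Littman (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, **11**, 2017–2060.

Thrun, S. and A. Schwartz (1993). Issues in using function approximation for reinforcement learning. *Proceedings of the 1993 Connectionist Models Summer School*.

Tsitsiklis, J.N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, **16**, 185–202.

Wainwright, M.J. (2019). Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Watkins, C.J.C.H. and P. Dayan (1992). Q-learning. *Machine Learning*, **8**, 279–292.

Whitt, W. (1978). Approximations of dynamic programs, I. *Mathematics of Operations Research*, **3**, 231–243.

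Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
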